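\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\bfseries Def.}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{assumption}{\bfseries Assumption}
\newcommand{\C}{\mathcal C}
\newcommand{\Wa}{\mathcal W}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{\LARGE\bf The Price of Small-Talk: Optimal Communication Rates\\ for Practical Synchronization of Heterogeneous Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many pairwise exchanges per unit time are needed to keep heterogeneous Li\'enard oscillators within a synchronization error $\epsilon$, if the communicating subgraphs and the update times can be chosen freely. The coupling gain is fixed and below $1/(2\nu)$, where $\nu$ is the maximal degree, and $\epsilon\to0$ for a fixed network. On every connected graph, no schedule can beat a constant times $1/\epsilon$ times the quadratic optimal transport cost of the mismatch between the oscillators, averaged over the limit cycle. On cubic lattices of dimension $d\ge2$ whose side is a power of two, a multi-rate small-talk scheme attains this bound up to a size-independent factor, for every spatial arrangement of mismatches of comparable magnitude. For $N$ Van-der-Pol oscillators with i.i.d.\ bounded damping on such lattices, the optimal coefficient of $1/\epsilon$ has expected order $N\log N$ if $d=2$ and $N$ if $d\ge3$. On a path the order is $N^{5/2}$. In the limiting linear problem, schedules that ignore the parameters need at least order $N^{1/2+2/d}$. The optimal orders also give the least total coupling for phase cohesiveness of Kuramoto lattices, without any limit in $\epsilon$.
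\end{abstract}

\section{INTRODUCTION}

Oscillators with different dynamics drift apart unless they keep interacting. Strong diffusive coupling is known to achieve practical synchronization \cite{PL,LS,ACF}, and so are sufficiently frequent impulsive updates \cite{TS,TST}. Voland, Schmidtke, Liu and Stursberg \cite{VSLS} added faster updates within a subgroup, called \emph{small-talk}. They gave sufficient conditions for a prescribed error bound and observed in a simulation that small-talk saves communication. They left open how to select the subgraph, and how to use several subgraphs with different frequencies. These works give sufficient conditions, so they do not tell how far any scheme is from the best possible one.

Related design problems have been studied for continuous coupling. The synchrony of a given Kuramoto network is governed by $\|L^+b\|_2$, where $L^+$ is the pseudoinverse of the Laplacian and $b$ the vector of centered frequencies \cite{STS}. Balancing subsystems is used as a design principle in \cite{CTS}. Coupling budgets are optimized in \cite{MT,Pando}, with analytical results for the case that any pair may be linked. For uniformly coupled lattices with random frequencies, linear theory and simulations indicate that phase synchronization requires dimension larger than four \cite{HPC}. Minimizing dissipated energy over conductances leads to optimal transport with \emph{linear} cost \cite{FB}. Finally, lower bounds expressing the slowness of diffusion are known for averaging or spreading a given initial state \cite{OT,FHS,FPR}.

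This paper treats a persistent mismatch and optimizes over all schedules of updates, including adaptive ones. It shows that the required communication is bounded below by a \emph{quadratic} transport cost on every connected graph (Theorems~\ref{t:red} and \ref{t:graph}). The main result is that this bound is attained up to a constant on lattices of dimension at least two and dyadic side length, if the mismatches have comparable magnitudes (Theorem~\ref{t:lat}). The near-optimal small-talk groups are interlocking combs, shaped so that the mismatches cancel within each group. For i.i.d.\ bounded parameters the optimal cost follows the law of Ajtai, Koml\'os and Tusn\'ady for random matchings \cite{AKT}, and the cost per oscillator is bounded exactly when $d\ge3$ (Corollaries~\ref{c:vdp} and \ref{c:kur}).

Some ingredients are borrowed. The lower bound uses the Hopf--Lax formula, a standard tool for transport inequalities \cite{BGL}, here with the oscillator state in the role of time. Tracking cumulative edge flows is familiar from load balancing \cite{FGS}. The lattice proof uses a Calder\'on--Zygmund stopping rule \cite{Stein} and Loeper's inequality \cite{Loeper,Peyre}.

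Sec.~II states the problem and Sec.~III contains the results. Sec.~IV treats the four-oscillator network of \cite{VSLS}, and Sec.~V concludes.

\section{HYBRID NETWORK DYNAMICS WITH ARBITRARY UPDATE SCHEDULES}

As in \cite{TS,VSLS}, oscillator $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, obeys
\begin{align*}
\dot\omega_i&=-\omega_i+\xi_i,\\
\dot\xi_i&=\phi_i(\omega_i,\xi_i):=(1-f_i(\omega_i))(\xi_i-\omega_i)-g_i(\omega_i),
\end{align*}
with $f_i,g_i\in C^1$. The graph $\mathcal G=(\mathcal N,\mathcal E)$ is undirected and connected, with Laplacian $L$, maximal degree $\nu$, distance $\dist$ and diameter $D$. The gain $\varphi>0$ is fixed and satisfies $2\varphi\nu<1$.

An \emph{update} on $\mathcal F\subseteq\mathcal E$ leaves $\omega$ unchanged and sets
\begin{equation}\label{update}
\xi^+=(I-\varphi L_{\mathcal F})\xi,
\end{equation}
where $L_{\mathcal F}$ is the Laplacian of $(\mathcal N,\mathcal F)$. It counts as $|\mathcal F|$ \emph{exchanges}. The choice $\mathcal F=\mathcal E$ is a \emph{regular update}, and any other choice is small-talk. (The small-talk matrix of \cite{VSLS} has an additional projection term, which also couples non-adjacent group members. It is omitted here, so that information moves along edges only.) The matrix in \eqref{update} is doubly stochastic, hence nonexpansive in the maximum norm $\|\cdot\|$.

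A \emph{schedule} is a locally finite sequence of updates at nondecreasing times $t\ge0$. If $\#I$ denotes the number of exchanges in the interval $I$, its \emph{rate} is
\[
R=\limsup_{t\to\infty}\#[0,t)/t .
\]

Let $z=(\chi,s)$ consist of the means of $\omega$ and $\xi$. Put $\tilde\omega=\omega-\chi1_N$, $x=\xi-s1_N$ and $\bar\phi=\frac1N\sum_i\phi_i$. Updates change only $x$. The \emph{mismatch} is the zero-sum vector $b(z)$ with entries
\[
b_i(z)=\phi_i(z)-\bar\phi(z).
\]

\begin{assumption}\label{a:cycle}
The averaged dynamics $\dot z=\bar F(z):=(s-\chi,\bar\phi(z))$ has an exponentially stable limit cycle $\mathcal A_0$.
\end{assumption}

Let $T_0$ be its period, and let $\langle\cdot\rangle$ denote the time average along it. Fix a Lyapunov function for $\mathcal A_0$ \cite{HC} and a compact sublevel set $\Omega$, within distance one of $\mathcal A_0$, on which its derivative is negative off $\mathcal A_0$. Define the tube
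\[
\mathcal T_\epsilon=\{z\in\Omega,\ \|\tilde\omega\|\le\epsilon,\ \|x\|\le\epsilon\}.
\]
In $\mathcal T_\epsilon$, the flow between updates satisfies
\begin{equation}\label{flow}
\dot z=\bar F(z)+O(\epsilon),\quad \dot{\tilde\omega}=x-\tilde\omega,\quad \dot x=b(z)+O(\epsilon).
\end{equation}

\begin{definition}(Problem Definition)
Let $R^*(\epsilon)$ be the infimum of $R$ over all initial states and schedules for which the solution stays in $\mathcal T_\epsilon$. The task is to determine the size of $R^*(\epsilon)$ as $\epsilon\to0$, and to find schedules that attain it.
\end{definition}

Every run of a time-triggered, event-triggered or randomized protocol based on \eqref{update} produces a schedule. A lower bound on $R^*$ thus applies to all such protocols, even with free access to the whole state.

\section{OPTIMAL COMMUNICATION RATES}

\subsection{Reduction to a Constant Mismatch}

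For a zero-sum vector $b$ and a schedule, the \emph{response} $y$ is given by $y(0)=0$, by $\dot y=b$ between updates, and by the jumps \eqref{update}. With $M=\sup_t\|y(t)\|$, define the \emph{price}
\[
\C(b)=\inf RM,
\]
where the infimum runs over schedules with finite $R$ and $M$. Dilating time leaves $RM$ unchanged, so one may assume $M\le1$. Clearly $\C(\lambda b)=|\lambda|\,\C(b)$. Periodic regular updates show that $\C$ is bounded on bounded sets.

\begin{theorem}\label{t:red}
Under Assumption~\ref{a:cycle},
\[
\tfrac12\langle\C\circ b\rangle\le\liminf_{\epsilon\to0}\epsilon R^*(\epsilon)\le\limsup_{\epsilon\to0}\epsilon R^*(\epsilon)\le\langle\C\circ b\rangle .
\]
The upper bound is approached by schemes that make $\mathcal T_\epsilon$ invariant. They concatenate blocks of updates from a finite list, and select each block from the current value of $z$.
\end{theorem}

\begin{proof}
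Two facts are used. First, suppose that two trajectories have the same jumps \eqref{update}, initial distance $\delta_0$, and drifts that differ by at most $\delta$. By nonexpansiveness they stay within $\delta_0+\delta t$ of each other. Second, \eqref{flow}, the Lyapunov function and Gr\"onwall's lemma give $\delta(\epsilon)\to0$ with the following property. For any solution in $\mathcal T_\epsilon$, on every sufficiently late interval of length $T_0$, $z$ is within $\delta(\epsilon)$ of a solution on $\mathcal A_0$.

Fix $\eta\in(0,1)$. Choose $K$ such that $K$ regular updates contract zero-sum vectors by the factor $\eta$.

\emph{Upper bound.} Given $b$, take a schedule with $M\le1$ and $R\le\C(b)+\eta$. Truncate it at a large time $P$ and put $K$ regular updates at its start. This \emph{block} has at most $(\C(b)+2\eta)P$ exchanges. Let $m=(1+2\eta)/(1-\eta)$. If the block starts with $\|y\|\le m$ and the drift is within $2\eta/P$ of $b$, then throughout the block
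\begin{equation}\label{block}
\|y\|\le\eta m+1+2\eta=m .
\end{equation}
Repeating the block gives $\C(b')\le m(\C(b)+2\eta)$ for $b'$ near $b$. Since $\eta$ is arbitrary, $\C$ is upper semicontinuous. Hence there is a continuous $U\ge\C\circ b$ on $\Omega$ with $\langle U\rangle\le\langle\C\circ b\rangle+\eta$.

Each $z_a\in\Omega$ has a block for $b(z_a)$, of some length $P_a$, and a neighborhood on which $\|b(z)-b(z_a)\|<\eta/P_a$ and $|U(z)-U(z_a)|<\eta$. Choose a finite subcover. Whenever a block ends, pick a neighborhood containing $z$ and run its block with all times multiplied by $\epsilon/m$.

During a block, $z$ moves by $O(\epsilon)$. For small $\epsilon$, \eqref{block} therefore applies to $y=mx/\epsilon$ as long as the state is in $\mathcal T_{2\epsilon}$, and it gives $\|x\|\le\epsilon$. By \eqref{flow}, $\|\tilde\omega\|\le\epsilon$ and $z\in\Omega$ are preserved as well. So $\mathcal T_\epsilon$ is invariant. The second fact yields $\epsilon R\le m(\langle U\rangle+4\eta+o(1))$. Let $\epsilon\to0$ and then $\eta\to0$.

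\emph{Lower bound.} Fix $P>0$ and a solution in $\mathcal T_\epsilon$ with rate $R$. For a late time $t$, let $\gamma(t)\in\mathcal A_0$ be the nearby point given by the second fact. Dilate the window $[t,t+\epsilon P)$ to length $P$. On it, $x/\epsilon$ has norm at most one and drift $b(\gamma(t))+o(1)$. By the first fact, the response of this piece of the schedule to $b(\gamma(t))$ has norm at most $2+\eta$ for small $\epsilon$. Prepending $K$ regular updates and repeating periodically gives
\[
\C(b(\gamma(t)))\le\frac{2+\eta}{1-\eta}\cdot\frac{\#[t,t+\epsilon P)+K|\mathcal E|}{P}.
\]
Averaging in $t$ over successive periods yields
\[
\langle\C\circ b\rangle\le\frac{2+\eta}{1-\eta}\Big(\epsilon R+\frac{K|\mathcal E|}{P}\Big).
\]
Let $\epsilon\to0$, then $P\to\infty$, then $\eta\to0$.
\end{proof}

\subsection{A Lower Bound for All Schedules}

Let $b^\pm$ be the positive and negative parts of $b$. For $p=1,2$ define the transport cost
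\[
\Wa_p(b)=\min_\pi\sum_{i,j}\pi_{ij}\dist(i,j)^p,
\]
where $\pi\ge0$ has row sums $b^+$ and column sums $b^-$.

\begin{lemma}\label{l:low}
$\C(b)\ge\frac1{2\varphi}\max\{\Wa_1(b),\,(1-\varphi\nu)\Wa_2(b)\}$.
\end{lemma}

\begin{proof}
Consider a schedule with $M\le1$. By Kantorovich duality \cite{San}, $\Wa_1(b)=\theta^\top b$ for some $\theta$ that is $1$-Lipschitz on $\mathcal G$. The bounded quantity $\theta^\top y$ grows at speed $\Wa_1(b)$ and changes by at most $2\varphi$ per exchange. This gives the first bound.

Duality also provides $\alpha,\alpha'\in\mathbb R^N$ with $\alpha'_j-\alpha_i\le\dist(i,j)^2/2$ for all $i,j$, and
\[
\textstyle\sum_jb_j^-\alpha'_j-\sum_ib_i^+\alpha_i=\Wa_2(b)/2 .
\]
For $a\in[-1,1)$ define
\[
\psi_j(a)=\min_i\Big\{\alpha_i+\frac{\dist(i,j)^2}{1-a}\Big\},\qquad\psi_j(1)=\alpha_j .
\]
Each $\psi_j$ is continuous and nondecreasing, with $\alpha'_j\le\psi_j\le\alpha_j$. The inequality $\frac{(r+1)^2}{c+c'}\le\frac{r^2}c+\frac1{c'}$ for $c,c'>0$ shows that, for adjacent $i,j$ and $a'<a<1$,
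\begin{equation}\label{HL}
\psi_j(a')-\psi_i(a)\le1/(a-a').
\end{equation}
Let $\Psi_i$ be a primitive of $\psi_i$, which is convex, and let $\Psi(y)=\sum_i\Psi_i(y_i)$. Between updates,
\[
\textstyle\dot\Psi=\sum_ib_i\psi_i(y_i)\le-\Wa_2(b)/2 .
\]

Now consider an update on $\mathcal F$, and put $\gamma=\varphi\nu$. The new value of $y_i$ is a convex combination of $y_i$ and of the points $y_i+\gamma(y_j-y_i)$, $\{i,j\}\in\mathcal F$, each of the latter with weight $1/\nu$. By convexity, the increase of $\Psi$ is at most $1/\nu$ times a sum of one term per edge of $\mathcal F$. For an edge with $\delta=y_i-y_j>0$, this term is
\[
\int_0^{\gamma\delta}\big[\psi_j(y_j+a)-\psi_i(y_i-\gamma\delta+a)\big]da\le\frac{\gamma}{1-\gamma}
\]
by \eqref{HL}. For $\delta=0$ it vanishes. Thus $\Psi$ increases by at most $\varphi/(1-\varphi\nu)$ per exchange. Since $\Psi$ is bounded on $[-1,1]^N$, the second bound follows.
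\end{proof}

\subsection{Selection of Subgraphs and Frequencies}

For values $J_e$ on oriented edges, let $(\dv J)_i$ be the outflow minus the inflow at $i$. A \emph{design} for $b$ consists of levels $u\in[0,1]^N$ and flows $J_e>0$ on some oriented edges $e=(i,j)$ with $u_i>u_j$, such that $\dv J=b$. Let $S(b)$ be the infimum over all designs of the cost
\[
\sum_{e=(i,j)}\frac{J_e}{u_i-u_j}.
\]
For fixed $u$ this is a minimum-cost flow problem, so designs supported on forests suffice. The next lemma turns a design into a schedule in which edge $e$ has frequency at most $J_e/(\varphi(u_i-u_j))$.

\begin{lemma}\label{l:up}
$\C(b)\le S(b)/(\varphi(1-2\varphi\nu))$.
\end{lemma}

\begin{proof}
Fix a design and $\tau>0$. Give each of its edges a backlog $w_e$ with $w_e(0)=0$ and $\dot w_e=J_e$. At each multiple of $\tau$, repeat the following as long as possible. Choose an edge $e=(i,j)$ with
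\[
w_e>0\quad\text{and}\quad y_i-y_j\ge u_i-u_j,
\]
update on $e$ alone, and subtract the transferred amount $\varphi(y_i-y_j)$ from $w_e$. Each step lowers a positive backlog by at least $\varphi(u_i-u_j)$, so the repetition stops. At all times $y=\dv w$.

We claim that $\|y\|\le M_0:=(1+\tau\|b\|)/(1-2\varphi\nu)$. Suppose that this holds up to the start of a round of updates. Then it holds during the round, and $w_e\ge-2\varphi M_0$ for all $e$.

At the end of the round, let $A$ be the set on which $y-u$ is maximal. An edge $(i,j)$ leaving $A$ has $y_i-y_j>u_i-u_j$, so its backlog is nonpositive. Therefore
\[
\sum_{i\in A}y_i=\sum_{e\text{ leaves }A}w_e-\sum_{e\text{ enters }A}w_e\le2\varphi M_0\nu|A| .
\]
Since $u\ge0$, this gives $\max(y-u)\le2\varphi\nu M_0$, and so $\max y\le1+2\varphi\nu M_0$.

Likewise, edges entering the set on which $y-u$ is minimal have nonpositive backlog. This gives $\min(y-u)\ge-1-2\varphi\nu M_0$, and so $\min y\ge-1-2\varphi\nu M_0$. The flow until the next round adds at most $\tau\|b\|$ to the norm, which proves the claim.

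Up to time $t$, edge $e$ is thus used at most $(J_et+2\varphi M_0)/(\varphi(u_i-u_j))$ times. Sum over $e$ and let $\tau\to0$.
\end{proof}

This schedule is computed offline from $b$. For any graph, a design can be found by linear programming. Duality for $\Wa_1$ gives a $1$-Lipschitz $\theta$ and a flow with $\dv J=b$ and $\sum_eJ_e=\Wa_1(b)$, carried by edges along which $\theta$ drops by one. Taking $u=(\theta-\min\theta)/D$ shows that
\begin{equation}\label{diam}
S(b)\le D\,\Wa_1(b)\le D^2\|b\|_1/2 .
\end{equation}
Since $\Wa_1\le\Wa_2$, the two lemmas give the following.

\begin{theorem}\label{t:graph}
For every connected graph with $2\varphi\nu<1$ and every zero-sum $b$,
\[
\frac{1-\varphi\nu}{2\varphi}\Wa_2(b)\le\C(b)\le\frac{S(b)}{\varphi(1-2\varphi\nu)}\le\frac{D\,\Wa_2(b)}{\varphi(1-2\varphi\nu)} .
\]
\end{theorem}

\subsection{Optimality on Lattices}

From now on, $\mathcal G$ is the nearest-neighbor lattice $\{1,\dots,n\}^d$, where $n\ge4$ is a power of two, $N=n^d$, and $\varphi<1/(4d)$. The aim is to remove the factor $D$ from Theorem~\ref{t:graph}.

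Dyadic cubes arise from repeatedly halving the lattice in all directions. The side of such a cube $Q$ is $k_Q$, and $b(Q)=\sum_{i\in Q}b_i$. For geometric statements, a cube is identified with the union of the closed unit cells around its sites. Given $\sigma\in(0,1]$, call $Q$ \emph{thin} if $\sum_{i\in Q}|b_i|<\sigma k_Q^d$, and put
\[
\Theta_\sigma(b)=\sum_{Q\text{ thin}}k_Q^{d+2}.
\]
Constants in $\lesssim$ and $\asymp$ depend only on $d,\varphi,\sigma$. In the next two lemmas, which are proved in the Appendix, $b$ has zero sum and $\|b\|\le1$.

\begin{lemma}\label{l:loeper}
$b^\top L^+b\lesssim\Wa_2(b)$.
\end{lemma}

\begin{lemma}\label{l:part}
Let $\eta=\sigma/(12\cdot16^d)$. There is a partition $\mathcal P$ of the lattice into dyadic cubes with
\[
\textstyle\sum_{Q\in\mathcal P}k_Q^{d+2}\lesssim b^\top L^+b+\Theta_\sigma(b),
\]
which either consists of one cube or has these properties:
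\begin{enumerate}
\item[(a)] The side lengths of touching cubes differ by a factor of at most two.
\item[(b)] For $Q\in\mathcal P$, the number $p=k_Q/16$ is at least $8/\sigma$. Every dyadic $B\subset Q$ of side $p$ is not thin and satisfies $|b(B)|\le\eta p^d$.
\item[(c)] For cubes sharing a $(d-1)$-dimensional face, there are $F_{QQ'}\in[0,\eta k_Q^d]$ with $F_{QQ'}F_{Q'Q}=0$ and $\sum_{Q'}(F_{QQ'}-F_{Q'Q})=b(Q)$.
\end{enumerate}
\end{lemma}

Carrying the flows $F_{QQ'}$ from cube to cube by diffusion would use up the range of levels. The proof of the main result avoids this. Instead of receiving a flow from $Q$, the cube $Q'$ takes over sites of $Q$ that generate exactly this flow.

\begin{theorem}\label{t:lat}
Let $d\ge2$. For every zero-sum $b$ with $\|b\|\le1$,
\[
b^\top L^+b\lesssim\Wa_2(b)\lesssim\C(b)\lesssim S(b)\lesssim b^\top L^+b+\Theta_\sigma(b).
\]
In particular, if $\sigma\le|b_i|\le1$ for all $i$, then
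\[
\C(b)\asymp\Wa_2(b)\asymp b^\top L^+b,
\]
uniformly in $N$ and in the arrangement of the $b_i$.
\end{theorem}

\begin{proof}
In the second statement no cube is thin, so it follows from the first. By Lemma~\ref{l:loeper} and Theorem~\ref{t:graph}, it suffices to construct a design of cost $\lesssim\sum_{Q\in\mathcal P}k_Q^{d+2}$. If $\mathcal P$ has one cube, use \eqref{diam}. Otherwise proceed in three steps.

\emph{Step 1: bays and cores.} Suppose that $F_{QQ'}>0$, and write $k=k_Q$ and $p=k/16$. By (a), the common face of $Q$ and $Q'$ has side at least $k/2$. Choose a dyadic cube $B\subset Q$ of side $p$ that rests on this face and has the center of the face as a vertex. Call $B$ a \emph{bay}, and call its contact area with $Q'$ its \emph{mouth}. The mouth is at distance at least $3p$ from the rim of the common face.

Measure the depth of a site from a side of $Q$ in layers, starting with one. The sites of a bay have depth at most $p$ from their own side and more than $3p$ from all other sides. Distinct bays of $Q$ are therefore neither overlapping nor adjacent. Call $Q$ minus its bays the \emph{core} of $Q$. Since $F_{Q'Q}=0$, the sites of $Q'$ facing the mouth of $B$ lie in the core of $Q'$.

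The core of $Q$ is connected, with internal diameter $O(k)$. To see this, start at a core site and raise its depths that are at most $p$ to $p+1$, one after another. If there is only one such depth, the path runs in a column perpendicular to a side, and this column contains no bay site. If there are several, then two depths stay at most $p+1$ along the path, which again excludes bay sites. The path ends in the central subcube of sites with all depths above $p$, which lies in the core.

\emph{Step 2: combs.} Since $d\ge2$, there is a coordinate direction parallel to the mouth of $B$. Slice $B$ into layers $B_1,\dots,B_p$ according to this coordinate. Each layer is a union of columns that start at the mouth. For $r\in\{0,1,2\}$, the comb $H_r$ consists of
\begin{itemize}
\item \emph{teeth}: all sites of the layers $B_t$ with $t\equiv r \pmod 3$;
\item \emph{leaves}: the sites with $b_i>0$ in the layers $B_t$ with $t\equiv r+1\pmod 3$ and $t\ge2$.
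\end{itemize}
Using $b^+=(b+|b|)/2$ and (b),
\begin{align*}
\textstyle\sum_rb(H_r)&\ge b(B)+b^+(B)-p^{d-1}\\
&\ge\Big(\frac\sigma2-\frac{3\eta}2-\frac1p\Big)p^d\ge\frac\sigma4p^d .
\end{align*}
So some $r$ satisfies $b(H_r)\ge\sigma p^d/12=\eta k^d\ge F_{QQ'}$.

List the teeth of this comb by increasing depth, followed by its leaves. Let $j$ be the first site at which the partial sum of $b$ reaches $F_{QQ'}$. Then $b_j>0$. Transfer all earlier sites to $Q'$. Declare $j$ \emph{shared}, and split $b_j$ into two nonnegative shares for $Q'$ and $Q$, such that $Q'$ receives exactly $F_{QQ'}$ in total.

Each transferred site, and also $j$, is joined to the core of $Q'$ by a path of length $O(k)$ through earlier teeth. The layers $B_t$ with $t\equiv r+2\pmod3$ stay entirely with $Q$, and their columns lead to the core of $Q$. Every other site of $B$, including $j$, is adjacent to one of these layers or to the core of $Q$.

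\emph{Step 3: the design.} Perform Step 2 in every bay. Let $Z_Q$ consist of the sites that now belong to $Q$, excluding shared sites. The sets $Z_Q$ are disjoint. By (a) and Steps 1--2, each is connected, has $O(k_Q^d)$ sites, and has internal diameter $O(k_Q)$. Each shared site is adjacent to both sets that hold its shares.

Restrict $b$ to $Z_Q$, and add each share of $Q$ at a site of $Z_Q$ adjacent to the shared site. By (c), the resulting vector has zero sum, and its $1$-norm is $O(k_Q^d)$. Apply the construction behind \eqref{diam} to the graph induced on $Z_Q$, and halve the levels. This gives a design on $Z_Q$ with levels in $[0,\frac12]$ and cost $O(k_Q^{d+2})$.

Finally, give each shared site the level $1$ and send its shares along the two chosen edges. This costs at most $2$ per shared site, and $N\le\sum_Qk_Q^{d+2}$. Together, these flows form a design for $b$ with the required cost.
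\end{proof}

The second statement covers, for instance, every arrangement of two oscillator types in which each type makes up at least a fraction $\sigma$ of the network.

\subsection{Random Heterogeneity}

Consider Van-der-Pol oscillators, with $f_i(\omega)=\kappa_i(\omega^2-1)$ and $g_i(\omega)=\omega$. Let the $\kappa_i$ be i.i.d.\ and nonconstant, with values in a compact subinterval of $(0,\infty)$. Constants may now also depend on their law. With the sample mean $\bar\kappa$,
\[
b(z)=h(z)\beta,\quad\beta=\kappa-\bar\kappa1_N,\quad h=(1-\chi^2)(s-\chi).
\]
The averaged dynamics is the Van-der-Pol oscillator with parameter $\bar\kappa$, so Assumption~\ref{a:cycle} holds. Define
\[
\Lambda_d(N)=\begin{cases}N^{5/2},&d=1,\\ N\log N,&d=2,\\ N,&d\ge3.\end{cases}
\]
The following lemma, proved in the Appendix, identifies two situations in which small-talk cannot help much.

\begin{lemma}\label{l:blind}
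(i) If a schedule with rate $0<R<\infty$ does not depend on $\kappa$, then its response to $\beta$ satisfies $R\,\mathbb EM\gtrsim N^{1/2+2/d}$.
(ii) If $d=1$, then $\mathbb E\,\C(\beta)\gtrsim N^{5/2}$.
\end{lemma}

\begin{corollary}\label{c:vdp}
For these networks, the lower and upper limits of $\epsilon R^*(\epsilon)$ as $\epsilon\to0$ are both $\asymp\C(\beta)$, and
\[
\mathbb E\,\C(\beta)\asymp\mathbb E\,S(\beta)\asymp\Lambda_d(N).
\]
The order $\C(\beta)/\epsilon$ is attained by a periodic time-triggered schedule, which depends on $\kappa$ but uses no state measurements.
\end{corollary}

\begin{proof}
We have $\langle\C\circ b\rangle=\langle|h|\rangle\,\C(\beta)$. Moreover $\langle|h|\rangle\asymp1$ and $\max_\Omega|h|\asymp1$, since the cycle depends continuously on $\bar\kappa$. Theorem~\ref{t:red} gives the first claim. By linearity, a block for $\beta\max_\Omega|h|$ satisfies \eqref{block} also for drifts near $h(z)\beta$, for every $z\in\Omega$. Repeating this single block proves the last claim.

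Let $d\ge2$, let $w$ be the length of the parameter interval, and apply Theorem~\ref{t:lat} to $\beta/w$. The eigenvalues of $L$ are comparable to $|q|^2/n^2$, $q\in\{0,\dots,n-1\}^d$. Hence
\[
\mathbb E\,\beta^\top L^+\beta=\operatorname{Var}(\kappa_1)\operatorname{tr}L^+\asymp n^2\sum_{q\ne0}|q|^{-2}\asymp\Lambda_d(N).
\]
Take $\mu=\mathbb E|\kappa_1-\kappa_2|/w$ and $\sigma=\mu/4$. Pair up the sites of a cube of side $k\ge2$, and use $|\beta_i|+|\beta_j|\ge|\kappa_i-\kappa_j|$. By Hoeffding's inequality, the cube is thin with probability at most $e^{-\mu^2k^d/4}$. Therefore $\mathbb E\Theta_\sigma(\beta/w)\lesssim N$.

For $d=1$, \eqref{diam} gives $S(\beta)\le N\sum_e|\sum_{i\le e}\beta_i|$, whose expectation is $O(N^{5/2})$. Lemmas~\ref{l:up} and \ref{l:blind}(ii) complete the proof.
\end{proof}

By Lemma~\ref{l:blind}(i), adapting the schedule to the parameters lowers the price by a factor of order at least $\sqrt N/\log N$ for $d=2$, and at least $N^{1/6}$ for $d=3$. The case $d=1$ shows that Theorem~\ref{t:lat} needs $d\ge2$, since there $\mathbb E[\beta^\top L^+\beta+\Theta_\sigma(\beta/w)]=O(N^2)$.

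The same designs apply to the Kuramoto network
\[
\textstyle\dot\vartheta_i=\beta_i-\sum_ja_{ij}\sin(\vartheta_i-\vartheta_j),
\]
with symmetric weights $a_{ij}\ge0$ on the lattice edges and $\beta$ as above. Let $A^*(\epsilon)$ be the infimum of $\sum_ea_e$ over all weights that admit an equilibrium with all phases in an arc of length $\epsilon$.

\begin{corollary}\label{c:kur}
$\mathbb E A^*(\epsilon)\asymp\Lambda_d(N)/\epsilon$, uniformly in $N$ and in $\epsilon\in(0,\pi/2]$.
\end{corollary}

\begin{proof}
Such equilibria correspond to designs through $\vartheta=\epsilon u$ and $J_e=a_e\sin(\epsilon(u_i-u_j))$. For $t\in[0,1]$ one has $t\sin\epsilon\le\sin(\epsilon t)\le\epsilon t$. Hence $S(\beta)/\epsilon\le A^*(\epsilon)\le S(\beta)/\sin\epsilon$.
\end{proof}

\section{EXAMPLE}

The example of \cite{VSLS} is the ring $1$--$2$--$3$--$4$--$1$ with $\kappa=(2.5,2,1.5,1)$ and $\varphi=0.2$. Here $\beta=\frac14(3,1,-1,-3)$, and its price can be computed exactly.

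An optimal transport plan moves mass $\frac34$ from $1$ to $4$ and mass $\frac14$ from $2$ to $3$. So $\Wa_1(\beta)=1$, and Lemma~\ref{l:low} gives $\C(\beta)\ge2.5$.

Now update the edge $\{1,4\}$ with period $\tau$ and the edge $\{2,3\}$ with period $3\tau$. Each update multiplies the responses of its pair by $0.6$. The peak responses of both pairs increase to $0.75\tau/0.4=1.875\tau$, and $R=4/(3\tau)$. Thus $RM=2.5$, and this two-rate scheme is optimal among all schedules for the constant mismatch $\beta$.

Periodic regular updates alone give $RM=|\mathcal E|\,\|L^+\beta\|/\varphi=6.25$, so optimal small-talk saves $60\%$. In the nonlinear network it is complemented by the rare regular updates from the proof of Theorem~\ref{t:red}.

\section{CONCLUSIONS}

For small errors, the communication needed for practical synchronization is bounded below by the quadratic transport cost of the mismatch. On lattices of dimension at least two and dyadic side length, small-talk in groups with cancelling mismatches attains this bound up to a constant, provided that the mismatches have comparable magnitudes. It also attains the bound in expectation for i.i.d.\ bounded Van-der-Pol parameters. In these cases, the questions of \cite{VSLS} on subgraphs and frequencies are answered up to constant factors for updates of the form \eqref{update}.

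Three limitations remain. For Li\'enard networks, the range of $\epsilon$ in which the asymptotics apply may depend on $N$. The schedules require knowledge of the oscillator parameters. On general graphs, the upper and lower bounds still differ by a factor proportional to the diameter.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{l:loeper}}

Loeper's inequality \cite{Loeper}, \cite[Thm.~5]{Peyre}, in the form of \cite[Sec.~5.5.2]{San}, is the following. If $\mu^\pm$ are densities of equal mass on a convex domain, both bounded by one, then
\[
\textstyle\int G\,(\mu^+-\mu^-)\le\|\nabla G\|_{L^2}\,W_2(\mu^+,\mu^-)
\]
for all $G\in H^1$. Here $W_2$ is the Euclidean Wasserstein distance.

On $[\frac12,n+\frac12]^d$, let $\mu^\pm$ equal $b_i^\pm$ on the unit cell around $i$. Translating cells according to an optimal plan shows that $W_2(\mu^+,\mu^-)^2\le\Wa_2(b)$.

Let $\theta=L^+b$. Interpolate $\theta$ multilinearly on $[1,n]^d$ and extend it by nearest-point projection. The mean of this function on cell $i$ differs from $\theta_i$ by at most a constant times the sum of the nearby edge differences of $\theta$. Correct each mean with a multiple of a fixed smooth bump inside the cell. The resulting $G$ has cell means $\theta_i$ and satisfies $\|\nabla G\|_{L^2}^2\lesssim\theta^\top L\theta=b^\top L^+b$. Consequently,
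\[
b^\top L^+b=\theta^\top b\lesssim(b^\top L^+b)^{1/2}\,\Wa_2(b)^{1/2}.
\]
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{l:part}}

Let $J\ge0$ be the gradient flow of $L^+b$, with edges oriented downhill. Then $\dv J=b$ and $\sum_eJ_e^2=b^\top L^+b$. Since $J$ is acyclic, it is a sum of weighted simple directed paths, with total weight $b_i^+$ starting at $i$ and $b_i^-$ ending at $i$. Let $\ell(Q)$ be the weight of the paths that meet both $Q$ and its complement. Note that $|b(Q)|\le\ell(Q)$.

Fix a small negative power of two $\lambda=\lambda(d,\eta)$, and let $k_0=\max\{8/\sigma,1/\lambda\}$. Call a dyadic cube $Q$ of side $k$ \emph{bad} if $k<k_0$, or $Q$ is thin, or $\ell(Q)>\eta k^d$. We first show that
\begin{equation}\label{bad}
\textstyle\sum_{Q\text{ bad}}k_Q^{d+2}\lesssim b^\top L^+b+\Theta_\sigma(b).
\end{equation}
Thin cubes contribute $\Theta_\sigma(b)$. Cubes with $k<k_0$ contribute $O(N)$. Every site is a thin cube or has $|b_i|\ge\sigma$, and $\|b\|_2^2\le4d\,b^\top L^+b$. Hence $N\lesssim b^\top L^+b+\Theta_\sigma(b)$.

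Now let $k\ge k_0$ and $\ell(Q)>\eta k^d$. A path counted in $\ell(Q)$ with at most $\lambda k$ edges starts within distance $\lambda k$ of the boundary of $Q$. There are $O_d(\lambda k^d)$ such sites and $b_i^+\le1$. For $\lambda$ small enough, these paths therefore weigh at most $\eta k^d/2$. Each remaining path has at least $\lambda k$ edges in the tripled cube $3Q$, so
\[
\textstyle\sum_{e\subset3Q}J_e\ge\eta\lambda k^{d+1}/2 .
\]
The set $3Q$ has at most $d3^dk^d$ edges. With $c=\eta\lambda/(4d3^d)$, those with $J_e<ck$ contribute at most half of this lower bound. Thus
\[
k^{d+2}\lesssim k\sum_{e\subset3Q,\ J_e\ge ck}J_e .
\]
An edge lies in $3Q$ for at most $3^d$ cubes of a given side. Summing over the cubes and over the dyadic values $k\le J_e/c$ gives $O(\sum_eJ_e^2)$. This proves \eqref{bad}.

Say that a bad cube $B$ \emph{blocks} a dyadic cube $Q$ if
\[
2k_Q+\dist_\infty(Q,B)\le64k_B .
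\]
Single sites are bad and block themselves. So the maximal blocked cubes form a partition $\mathcal P$. The members of $\mathcal P$ blocked by a given $B$ are disjoint, have side at most $32k_B$, and lie within distance $O(k_B)$ of $B$. They contribute $O(k_B^{d+2})$ to $\sum_{\mathcal P}k_Q^{d+2}$, and \eqref{bad} gives the asserted bound. Assume now that $\mathcal P$ has more than one cube.

(a) Suppose that $Q',Q''\in\mathcal P$ touch and $k_{Q''}\le k_{Q'}/4$. The ancestor $Q$ of $Q''$ with side $k_{Q'}/2$ touches $Q'$. Hence $\dist_\infty(Q,B)\le k_{Q'}+\dist_\infty(Q',B)$, and any $B$ blocking $Q'$ also blocks $Q$. This contradicts the maximality of $Q''$.

(b) A bad cube $B\subseteq Q\in\mathcal P$ with $k_B\ge k_Q/16$ would block the parent of $Q$. So no such cube is bad, and (b) follows. In particular, $\ell(Q)\le\eta k_Q^d$.

(c) For each path, record the sequence of cubes of $\mathcal P$ that it visits, and erase the loops of this sequence. Let $F_{QQ'}$ be the weight of the sequences that step from $Q$ to $Q'$. Then $F_{QQ'}\le\ell(Q)$, and the net outflow from $Q$ is $b(Q)$. Cancelling opposite flows gives (c). \hfill$\blacksquare$

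\subsection{Proof of Lemma~\ref{l:blind}}

Let $y$ be the response to a zero-sum vector $v$ under a schedule of finite rate $R$, and suppose that $m=\sup_tv^\top y(t)$ is finite. We claim that every $1$-Lipschitz $\theta$ satisfies
\begin{equation}\label{energy}
(\theta^\top v)^2\le2\varphi mR .
\end{equation}
Since $\varphi L_{\mathcal F}\preceq I$, an update lowers $\|y\|_2^2$ by at least $\varphi y^\top L_{\mathcal F}y=\sum_{e\in\mathcal F}q_e^2/\varphi$, where $q_e$ is the amount transferred along $e$. Summing over all exchanges before time $T$ gives
\[
\textstyle\|y(T)\|_2^2+\frac1\varphi\sum q^2\le2mT .
\]
Hence $\theta^\top y(T)=O(\sqrt T)$, and
\[
\textstyle|T\theta^\top v-\theta^\top y(T)|\le\sum|q|\le\big(2\varphi mT\,\#[0,T)\big)^{1/2}.
\]
Dividing by $T$ and letting $T\to\infty$ proves \eqref{energy}.

(i) The response to $\beta$ is $G(t)\beta$ with a deterministic matrix $G(t)$, and $G(t)1_N=t1_N$. Let $v$ be the centered first lattice coordinate. It is $1$-Lipschitz, and $\|v\|_2^2\asymp Nn^2$. The vector $a=G(t)^\top v$ has zero sum, so $a^\top\beta=\sum_ia_i(\kappa_i-\mathbb E\kappa_i)$. H\"older's inequality with second and fourth moments gives
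\[
\mathbb E|v^\top G(t)\beta|\gtrsim\|a\|_2\ge v^\top G(t)v/\|v\|_2 .
\]
Thus $\mathbb EM\gtrsim m/(\|v\|_1\|v\|_2)$ with $m=\sup_tv^\top G(t)v$. If $m=\infty$ the claim is trivial. Otherwise, \eqref{energy} with $\theta=v$ and $\|v\|_1\le\sqrt N\|v\|_2$ yield
\[
R\,\mathbb EM\gtrsim\|v\|_2^2/\sqrt N\asymp N^{1/2+2/d}.
\]

(ii) Put $J_e=\sum_{i\le e}\beta_i$. By Donsker's theorem, for large $N$ the event that $J_e\ge\sqrt N$ for all $e\in[N/4,3N/4]$ has probability bounded away from zero. (Bounded $N$ is covered by Lemma~\ref{l:low}.) Assume this event and take any schedule with finite $R$ and $M$.

The partial sums $Y_e=\sum_{i\le e}y_i$ satisfy $\dot Y_e=J_e$. If an update contains the edge $\{e,e+1\}$, then
\[
Y_e^+=(1-2\varphi)Y_e+\varphi(Y_{e-1}+Y_{e+1}),
\]
and otherwise $Y_e$ is unchanged. These dynamics preserve order.

Let $Y'$ start at zero and follow the same jumps for $N/4<e<3N/4$, with zero boundary values and drift
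\[
J'_e=\sqrt N\sin\big(2\pi(e-N/4)/N\big)\le J_e .
\]
Since $|Y_e|\le NM$, comparison gives $Y'\le Y+NM\le2NM$.

The differences $y'_i=Y'_i-Y'_{i-1}$ are the response to $v_i=J'_i-J'_{i-1}$ on the subpath $N/4<i\le3N/4$, under a schedule of rate at most $R$. Summation by parts gives
\[
v^\top y'=4\sin^2(\pi/N)\textstyle\sum_eJ'_eY'_e\lesssim\sqrt N M .
\]
For $\theta_i=-i$ one has $\theta^\top v=\sum_eJ'_e\gtrsim N^{3/2}$. Now \eqref{energy} yields $RM\gtrsim N^{5/2}$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{PL} E. Panteley and A. Lor\'ia, ``Synchronization and dynamic consensus of heterogeneous networked systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{LS} J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol.~117, 2020.
\bibitem{ACF} A. Ardelean, G. Casadei, and P. Frasca, ``Scalable practical synchronization of heterogeneous linear systems,'' arXiv:2611.12423, 2026.
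\bibitem{TS} A. Tanwani and H. Shim, ``Lyapunov functions for singularly perturbed hybrid systems with frequent jump dynamics,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.
\bibitem{TST} A. Tanwani, H. Shim, and A. R. Teel, ``Singularly perturbed hybrid systems for analysis of networks with frequently switching graphs,'' 2024.
\bibitem{VSLS} F. Voland, V. Schmidtke, Z. Liu, and O. Stursberg, ``The small-talk effect in practical synchronization of heterogeneous oscillating dynamics,'' arXiv:2609.20115, 2026.
\bibitem{STS} P. S. Skardal, D. Taylor, and J. Sun, ``Optimal synchronization of complex networks,'' \emph{Phys. Rev. Lett.}, vol.~113, 2014.
\bibitem{CTS} P. R. Chamlagai, D. Taylor, and P. S. Skardal, ``Grass-roots optimization of coupled oscillator networks,'' arXiv:2109.07426, 2021.
\bibitem{MT} G. Mikaberidze and D. Taylor, ``Emergent topology of optimal networks for synchrony,'' arXiv:2509.18279, 2025.
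\bibitem{Pando} A. Pando \emph{et al.}, ``Enhanced synchronization with proportional coupling in Kuramoto oscillator networks under a fixed coupling budget,'' arXiv:2603.29648, 2026.
\bibitem{HPC} H. Hong, H. Park, and M. Y. Choi, ``Collective synchronization in spatially extended systems of coupled oscillators with random frequencies,'' \emph{Phys. Rev. E}, vol.~72, 2005.
\bibitem{FB} E. Facca and M. Benzi, ``Fast iterative solution of the optimal transport problem on graphs,'' arXiv:2009.13478, 2020.
\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.
\bibitem{FHS} L. Feuilloley, J. Hirvonen, and J. Suomela, ``Locally optimal load balancing,'' arXiv:1502.04511, 2015.
\bibitem{FPR} L. Florescu, Y. Peres, and M. Z. R\'acz, ``Optimal control for diffusions on graphs,'' arXiv:1703.09892, 2017.
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol.~4, 1984.
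\bibitem{BGL} S. G. Bobkov, I. Gentil, and M. Ledoux, ``Hypercontractivity of Hamilton--Jacobi equations,'' \emph{J. Math. Pures Appl.}, vol.~80, 2001.
\bibitem{FGS} T. Friedrich, M. Gairing, and T. Sauerwald, ``Quasirandom load balancing,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.
\bibitem{Loeper} G. Loeper, ``Uniqueness of the solution to the Vlasov--Poisson system with bounded density,'' \emph{J. Math. Pures Appl.}, vol.~86, 2006.
\bibitem{Peyre} R. Peyre, ``Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance,'' arXiv:1104.4631.
\bibitem{HC} J. Hauser and C. C. Chung, ``Converse Lyapunov functions for exponentially stable periodic orbits,'' \emph{Syst. Control Lett.}, vol.~23, 1994.
\bibitem{San} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
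\end{thebibliography}

\end{document}
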